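# Sharp Bounds on the Ratio $k_n/\alpha_n$ for an Algorithm Computing a Common Minimum-Norm Fixed Point, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the two-step iteration of Sombat et al. for the common minimum-norm fixed point of σ-asymptotically quasi-nonexpansive nonself-mappings. Their theorem assumes no relation between the asymptotic constants $k_n$ and the steps $\alpha_n$, and we show that it fails in this form. The usual sufficient relation is $k_n=o(\alpha_n)$. We determine how far it can be weakened for regular mappings, that is, demiclosed mappings whose powers are uniformly equicontinuous or uniformly asymptotically regular. For nonincreasing steps in an infinite-dimensional uniformly convex and uniformly smooth space, the bound $\limsup k_n/\alpha_n\le\kappa$ guarantees strong convergence if and only if the space has a Kadec–Klee property of order $\kappa$. This means $\kappa<2$ in Hilbert space, $\kappa\le q/(q-1)$ in $\ell_q$ with $q>2$, and $\kappa\le3-\sqrt3$ in $L_4$. On a compact domain $k_n=O(\alpha_n)$ suffices, and no factor tending to infinity can be added. Finally, consider finitely many uniformly Lipschitzian mappings on a bounded domain in a Hilbert space, with additive errors $O(\alpha_n^2)$. A Hölder error bound then allows $k_n=o(\alpha_n^\theta)$ for some $\theta<1$, and a linear error bound removes the relation altogether.

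**Keywords**—σ-asymptotically quasi-nonexpansive nonself-mapping, minimum-norm fixed point, strong convergence, Kadec–Klee property, error bound.

## I. Introduction

Goebel and Kirk [1] extended the fixed point theory of nonexpansive mappings to *asymptotically nonexpansive* mappings, whose powers $T^n$ have Lipschitz constants $L_n\to1$. For finitely many such mappings in a Hilbert space, Zegeye and Shahzad [2] approximated the common fixed point of least norm by a two-step iteration. Pathak, Sahu and Cho [3] considered σ-asymptotically quasi-nonexpansive mappings, and Sombat et al. [4] carried the iteration over to nonself-mappings in Banach spaces. We first recall their setting.

Throughout, $E$ is a real uniformly convex and smooth Banach space with duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. Following Alber [5], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
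and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. For $T:C\to E$, let $F(T)$ be the fixed point set and write $T^{(n)}=T(\Pi_CT)^{n-1}$. Consider the inequality
$$\phi(p,T^{(n)}x)\le(1+k_n)\phi(p,x)+c_n\qquad(x\in C,\ p\in F(T),\ n\ge1),\tag{1}$$
where $k_n,c_n\ge0$ tend to zero. If it holds with $\sum c_n<\infty$, then $T$ is a *σ-asymptotically quasi-nonexpansive nonself-mapping*. The order of the arguments of $\phi$ is the one used in the proofs of [4]. The iteration is
$$\begin{cases}x_1\in C,\\ y_n=\Pi_C[(1-\alpha_n)x_n],\\ x_{n+1}=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i=1}^N\beta_{n,i}JT_i^{(n)}y_n\big).\end{cases}\tag{2}$$
We allow $1\le N\le\infty$ and make the following standing assumptions:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\beta_{n,i}\in(0,1)$, $\sum_{i=0}^N\beta_{n,i}=1$, and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$;

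(iii) the $T_i$ satisfy (1) with common sequences $\{k_n\}$, $\{c_n\}$, and $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$.

For finite $N$, common sequences are obtained by taking maxima.

Theorem 2 of [4] asserts that (2) converges strongly to the minimum-norm point of $\mathcal F$ when $E$ is uniformly smooth, $N<\infty$, $\sum c_n<\infty$ and the $T_i$ have closed graphs. Its proof, however, discards a term of size $k_n/\alpha_n$ and passes to a norm convergent subsequence. Neither step can be justified: Section V and Remark 1 give counterexamples. A correct theorem therefore needs further hypotheses.

We use the customary ones on the mappings. Call $T$ *regular* if $I-T$ is demiclosed at zero (that is, $v_j\rightharpoonup w$ and $v_j-Tv_j\to0$ imply $Tw=w$) and at least one of the following holds:

(R1) $\{T^{(n)}\}$ is uniformly equicontinuous on bounded subsets of $C$;

(R2) $T^{(n+1)}x-T^{(n)}x\to0$ uniformly on bounded subsets of $C$.

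It remains to ask how large $k_n$ may be. The best condition we know for this iteration is $k_n=o(\alpha_n)$, used in [2]. A nonzero bound on the analogous ratio occurs in the work of Shioji and Takahashi [6] on implicit averaged approximants of one asymptotically nonexpansive mapping, where it makes the anchored mappings contractions. Hybrid projection methods such as [7], [8] need no such relation, but they use the values of $k_n$ and project onto sets with ever more constraints. Error bounds were recently used for Halpern's iteration by Barros et al. [9], in the quasi-nonexpansive case in $\mathbb R^d$.

In this paper, we leave (2) unchanged and find the exact bound on $k_n/\alpha_n$. Say that $E$ has the *Kadec–Klee property of order* $\kappa\ge0$ if
$$u_j\rightharpoonup w,\quad\limsup_j\big[\|u_j\|^2-\|w\|^2-(\kappa-1)\phi(w,u_j)\big]\le0\quad\Longrightarrow\quad u_j\to w.\tag{3}$$
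Order $1$ is the usual Kadec–Klee property. Let $\mathcal K(E)$ be the set of orders for which (3) holds. Property (3) is an asymptotic relative of the symmetry coefficient of a Bregman distance, introduced by Bauschke, Bolte and Teboulle [10]; see also [11].

Theorem 1 computes $\mathcal K(E)$ for several classical spaces, and Theorems 2 and 3 show that it governs (2) for regular mappings. Under compactness or an error bound, Theorems 2 and 4 also cover cases where the factor $1+k_n$ outweighs the shrinking by $1-\alpha_n$. The main idea is to compare $x_n$ with a moving point of $\mathcal F$ instead of the intended limit.

## II. Some Lemmas

**Lemma 1.** [5] *For $p\in C$ and $x\in E$, we have $\phi(p,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(p,x)$.*

If $u$ lies on the segment $[p,z]$, then $\Pi_{[p,u]}z=u$ by convexity of $\phi(\cdot,z)$. Hence
$$\phi(p,u)+\phi(u,z)\le\phi(p,z)\qquad(u\in[p,z]).\tag{4}$$

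**Lemma 2.** [12] *For bounded sequences, $\phi(u_n,v_n)\to0$ if and only if $\|u_n-v_n\|\to0$.*

The "if" part follows from the bound $\phi(u,v)\le4R\|u-v\|$ on the ball of radius $R$.

**Lemma 3.** *Let $T:C\to E$.*

(1) *If $\{u_j\}\subset C$ is bounded, $T^{(m_j)}u_j-u_j\to0$ and $T^{(m_j+1)}u_j-u_j\to0$, then there are $v_j\in C$ with $v_j-u_j\to0$ and $Tv_j-v_j\to0$.*

(2) *If $T$ satisfies inequality (1) and is continuous or regular, then $F(T)$ is closed and convex.*

*Proof.* For the first part, put $v_j=\Pi_CT^{(m_j)}u_j$. Then $\phi(u_j,v_j)\le\phi(u_j,T^{(m_j)}u_j)\to0$ and $Tv_j=T^{(m_j+1)}u_j$.

The second part follows [4, Theorem 1]. Closedness is immediate. Let $u\in[p_1,p_2]$ with $p_1,p_2\in F(T)$. The function $p\mapsto\phi(p,T^{(n)}u)-\phi(p,u)$ is affine, so $\phi(u,T^{(n)}u)\le k_n\max_l\phi(p_l,u)+c_n\to0$. The first part gives $v_n\to u$ with $Tv_n\to u$, and thus $Tu=u$. ∎

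The next lemma is a two-step variant of the arguments of Maingé [13] and of Saejung and Yotkaew [14].

**Lemma 4.** *Let $W_n,\rho_n,e_n\ge0$ and $a_n>0$, with $a_n\to0$, $\sum a_n=\infty$ and $\sum e_n<\infty$. Let $\{\Gamma_n\}$ be bounded, and suppose that*
$$W_{n+1}\le W_n-a_n\Gamma_n-\rho_n+o(a_n)+e_n.$$
*Suppose also that $\liminf_jW_{n_j}=0$ for every subsequence with $\rho_{n_j}+\rho_{n_j+1}\to0$ and $\limsup_j\Gamma_{n_j}\le0$. Then $W_n\to0$.*

*Proof.* The numbers $\tilde W_n=W_n-\rho_n/2$ satisfy
$$\tilde W_{n+1}\le\tilde W_n-a_n\Gamma_n-\tfrac12(\rho_n+\rho_{n+1})+o(a_n)+e_n.$$
In particular $\tilde W_{n+1}\le\tilde W_n+o(1)$. Fix $\varepsilon>0$. By hypothesis there is $\delta>0$ such that, for large $n$, $W_n\ge\varepsilon$ implies $\Gamma_n\ge\delta$ or $\rho_n+\rho_{n+1}\ge\delta$. Hence, for large $n$,
$$\tilde W_n\ge\varepsilon\quad\Longrightarrow\quad\tilde W_{n+1}\le\tilde W_n-\delta a_n/2+e_n.$$
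So $\tilde W_m<\varepsilon$ infinitely often. If $m$ is the last such index not exceeding $n$, then $\tilde W_n\le\varepsilon+o(1)+\sum_{j\ge m}e_j$. Thus $\limsup\tilde W_n\le0$. Since $W_{n+1}\le\tilde W_n+o(1)$, the lemma follows. ∎

For the iteration (2), put $\lambda_n=1-\beta_{n,0}$, $a_n=\lambda_n(1+k_n)\alpha_n$ and
$$\rho_n=\beta_{n,0}\phi(x_{n+1},x_n)+\sum_{i=1}^N\beta_{n,i}\phi(x_{n+1},T_i^{(n)}y_n)+\lambda_n\phi(y_n,(1-\alpha_n)x_n).$$
The ratio $a_n/\alpha_n$ stays between two positive constants. If $N=\infty$, the series here and in (2) converge, because (1) bounds $T_i^{(n)}y_n$ uniformly in $i$.

**Lemma 5.** *For every $p\in\mathcal F$,*
$$\phi(p,x_{n+1})\le(1+\lambda_nk_n-a_n)\phi(p,x_n)-a_n\big((1-\alpha_n)\|x_n\|^2-\|p\|^2\big)+c_n-\rho_n.\tag{5}$$

*Proof.* If $Jx=\sum\beta_iJu_i$ is a convex combination, expansion gives $\phi(p,x)=\sum\beta_i\phi(p,u_i)-\sum\beta_i\phi(x,u_i)$. Apply this to $x_{n+1}$. Then use (1), Lemma 1 and the identity
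$$\phi(p,(1-\alpha)x)=(1-\alpha)\phi(p,x)+\alpha\|p\|^2-\alpha(1-\alpha)\|x\|^2.\tag{6}$$
∎

## III. Strong Convergence Theorems

The theorems of this section are proved in the appendices. For $q>2$, put
$$D(s,t)=|s|^q-qs|t|^{q-2}t+(q-1)|t|^q,\qquad\tau_q=\inf_{t\ne1}\frac{D(t,1)}{D(1,t)}.$$
Thus $\tau_q$ is the symmetry coefficient of $|t|^q$, and $\tau_4=2-\sqrt3$ [10].

**Theorem 1.** *The set $\mathcal K(E)$ is an interval containing $[0,1]$. If $\dim E=\infty$, it is contained in $[0,2)$. Moreover:*

(1) *$\mathcal K(E)=[0,2)$ for infinite-dimensional Hilbert spaces and for $\ell_q$, $1<q\le2$;*

(2) *$\mathcal K(\ell_q)=[0,q/(q-1)]$ and $\mathcal K(L_q[0,1])=[0,1+\tau_q]$ for $2<q<\infty$.*

Call a nonnegative sequence *negligible* if it is the sum of two nonnegative sequences, one $o(\alpha_n)$ and the other summable. Recall that $T$ is *demicompact* if every bounded sequence with $v_j-Tv_j\to0$ has a norm convergent subsequence. We write $t^+=\max\{t,0\}$.

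**Theorem 2.** *Assume (i)–(iii), and let each $T_i$ be regular. Suppose that $\{c_n\}$ and $\{(k_n-\kappa\alpha_n)^+\}$ are negligible for some $\kappa\ge0$, and that one of the following holds:*

(a) *$\kappa\in\mathcal K(E)$ and $\kappa<2$;*

(b) *some $T_i$ is demicompact and $\{x_n\}$ is bounded.*

*Then the sequence (2) converges strongly to the minimum-norm point $\hat x$ of $\mathcal F$. The sequence is automatically bounded if $\kappa<2$ or if $C$ is bounded.*

The case $\kappa=0$ already contains both $k_n=o(\alpha_n)$ and $\sum k_n<\infty$. The range in (a) cannot be enlarged in any infinite-dimensional space of the kind considered in [4].

**Theorem 3.** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth, and let $\kappa\ge0$ lie outside $\mathcal K(E)$. Assume (i) and (ii), with $\{\alpha_n\}$ nonincreasing. Then there are $x_1\in E$ and a continuous regular mapping $T:E\to E$ with exactly one fixed point such that:*

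(1) *$T$ satisfies inequality (1) with $c_n=0$ and $k_n/\alpha_n\to\kappa$;*

(2) *the sequence (2), with all $T_i=T$, has no norm convergent subsequence.*

Theorems 1–3 give the following characterization.

**Corollary 1.** *Let $E$, $\{\alpha_n\}$ and $\{\beta_{n,i}\}$ be as in Theorem 3, and let $\kappa\ge0$. The following are equivalent:*

(a) *the sequence (2) converges strongly to $\hat x$ for every $C$, every $x_1\in C$ and every family of regular mappings satisfying (iii), $\sum c_n<\infty$ and $\limsup k_n/\alpha_n\le\kappa$;*

(b) *$E$ has the Kadec–Klee property of order $\kappa$.*

Part (b) of Theorem 2 gives the next result, whose optimality is shown in Section V.

**Corollary 2.** *Assume (i)–(iii). If $C$ is compact, the $T_i$ are regular, $\sum c_n<\infty$ and $k_n=O(\alpha_n)$, then $x_n\to\hat x$.*

An error bound allows the ratio $k_n/\alpha_n$ to be unbounded.

**Theorem 4.** *Let $E$ be a Hilbert space, and assume (i)–(iii) with $N<\infty$. Suppose that the mappings $T_i^{(n)}$ have a common Lipschitz constant, that $\{x_n\}$ is bounded, and that $c_n=O(\alpha_n^2)$. Let $\nu\ge1$, and suppose that on each bounded subset of $C$ there is $M$ with*
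$$\operatorname{dist}(x,\mathcal F)^\nu\le M\max_i\|x-T_ix\|.\tag{7}$$
*If $k_n=o(\alpha_n^\theta)$, where $\theta=(2\nu-2)/(2\nu-1)$, then $x_n\to\hat x$. In particular, for $\nu=1$ the condition $k_n\to0$ suffices.*

We do not claim that $\theta$ is optimal when $\nu>1$. Our optimality statements concern the class (1), and not the smaller class of asymptotically nonexpansive mappings.

## IV. Applications

We first return to the setting of [2], where $(L_n-1)/\alpha_n\to0$ is required.

**Corollary 3.** *Let $E$ be a Hilbert space and assume (i) and (ii). Let the mappings $T_i:C\to C$ have a common fixed point, and let each $T_i^n$ be $L_n$-Lipschitz, with $L_n\ge1$. Then $x_n\to\hat x$ if $\limsup(L_n-1)/\alpha_n<1$. If $C$ is compact, it suffices that this upper limit be finite.*

*Proof.* Inequality (1) holds with $k_n=L_n^2-1$ and $c_n=0$, and (R1) is clear. For an asymptotically nonexpansive self-mapping $T$ of a closed convex subset of a uniformly convex space, $I-T$ is demiclosed at zero [15]. Apply Theorems 1 and 2, noting that (3) is trivial in finite dimensions. ∎

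In the following two cases the error bound holds automatically.

**Corollary 4.** *Let $C$ be a compact convex subset of Euclidean space. Assume (i)–(iii) with $N<\infty$ and $c_n=O(\alpha_n^2)$, and let the $T_i^{(n)}$ have a common Lipschitz constant.*

(1) *If $C$ and the $T_i$ are semialgebraic, there is $\theta<1$, depending only on the mappings, such that $k_n=o(\alpha_n^\theta)$ implies $x_n\to\hat x$.*

(2) *If $C$ is a finite union of polytopes on each of which all $T_i$ are affine, then $x_n\to\hat x$ with no relation between $k_n$ and $\alpha_n$.*

*Proof.* The Łojasiewicz inequality [16] states that continuous semialgebraic functions $f,g$ with the same zeros on a compact semialgebraic set satisfy $|f|^\nu\le M|g|$ for some $\nu\ge1$ and $M$. This gives (7) in the first case. In the second case, (7) holds with $\nu=1$. On the polytopes that meet $\mathcal F$, this is Hoffman's linear error bound for consistent linear systems [17]. On the others it follows by compactness. Apply Theorem 4. ∎

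## V. Example

Let $1\le\omega_n\le\sqrt n$, with $\omega_n\to\infty$ as slowly as we wish. We construct a continuous regular self-mapping of $C=[0,1]^2\subset\mathbb R^2$, with $c_n=0$ and $k_n\sim\omega_n\alpha_n$, for which (2) does not converge to $\hat x$. This shows that Corollary 2 is optimal and disproves [4, Theorem 2].

Put $r_m=(256/\omega_m)^{1/3}$, and for $0\le d\le1$ define
$$\eta(d)=\tfrac1{24}\inf_{m\ge1}\{1/m+(d-r_m)^+\},\qquad b(d)=d^2\eta(d),\qquad\psi(d)=d-b(d)^2/4.$$
The function $\eta$ is nondecreasing, is $\frac1{24}$-Lipschitz, and vanishes only at $0$. Hence $0\le b'(d)\le d/8$ almost everywhere, $\psi$ is increasing, and $\psi^m(1)\to0$. Write points of $C$ as $x=(1-u,1-d)$, and define $T$ in these coordinates by
$$(u,d)\longmapsto\big(\min\{u,\,2(u-b(d))^+\},\ \psi(d)\big).$$
Then $T$ is continuous, $F(T)=[0,1]\times\{1\}$ and $\hat x=(0,1)$. Since $C$ is compact and $\|T^{m+1}x-T^mx\|\le3b(\psi^m(1))$, the mapping $T$ is regular.

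We check (1). Along the whole orbit of $x$, the coordinate $u$ changes by at most $2b(d)$. Thus, for $p\in F(T)$,
$$\|T^mx-p\|^2-\|x-p\|^2\le4b(d)-d\,(d-\psi^m(d)).$$
The right side is at most $4\eta(d)\|x-p\|^2$. Suppose that it is positive. Then $d-\psi^m(d)<4b(d)/d$, so $b\ge b(d)/2$ on $[\psi^m(d),d]$. It follows that $d-\psi^m(d)\ge mb(d)^2/16$, and hence $md^3\eta(d)<64$. If $d\ge r_m$, this gives $4\eta(d)\le\omega_m/m$. If $d<r_m$, the same bound follows from the definition of $\eta$. So (1) holds with $k_m=\omega_m/m$ and $c_m=0$.

Take $N=1$, $\beta_{n,0}=\beta_{n,1}=\frac12$, $x_1=(1,\frac12)$ and $\alpha_n=1/(n+n_0)$, where $n_0\ge1/b(\frac12)$. Define $\delta_n\le\frac12$ by $b(\delta_n)=\alpha_n$. We claim that $x_n$ has coordinates $u=0$ and $d\ge\delta_n$.

This is true for $n=1$. If it holds for $n$, then $y_n$ has $u=\alpha_n$ and $d\ge\delta_n+\alpha_n/2$. Therefore $T^ny_n$ has $u=0$ and
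$$d\ge\psi^n(\delta_n+\alpha_n/2)\ge\delta_n+\frac{\alpha_n}2-\frac n4\Big(\frac{17\alpha_n}{16}\Big)^2\ge\delta_n.$$
Since $\delta_n\ge\delta_{n+1}$, the claim follows for $n+1$. Consequently $\|x_n-\hat x\|\ge1$ for every $n$.

## VI. Conclusion

For regular mappings and nonincreasing steps, the admissible bounds on $k_n/\alpha_n$ in an infinite-dimensional uniformly convex and uniformly smooth space are exactly the orders of its Kadec–Klee property. On compact domains every finite bound is admissible. In Hilbert spaces, under the hypotheses of Theorem 4 with a linear error bound, no bound is needed.

## Appendix A: Proof of Theorem 1

Suppose that $u_j\rightharpoonup w$, but not in norm. By uniform convexity and Lemma 2, a subsequence satisfies $\|u_j\|\to r>\|w\|$ and $\phi(w,u_j)\to v>0$. Hence $\kappa\in\mathcal K(E)$ if and only if
$$(\kappa-1)v<r^2-\|w\|^2\tag{8}$$
for all such sequences. This shows that $\mathcal K(E)$ is an interval containing $[0,1]$. If $w=0$, or if $E$ is a Hilbert space, then $v=r^2-\|w\|^2$ and (8) says that $\kappa<2$. Weakly null unit sequences exist when $\dim E=\infty$, so in that case $\mathcal K(E)\subset[0,2)$.

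In $\ell_q$ and $L_q$ it remains, by homogeneity, to treat $\|w\|=1$. With $m=\lim\langle w,|u_j|^{q-2}u_j\rangle$, we have
$$v=1-r^2+2r^{2-q}(r^q-m).\tag{9}$$

In $\ell_q$, coordinatewise convergence gives $m=1$, so $v=r^2-1+2(1-r^{2-q})$. Every $r>1$ occurs, as $u_j=e_1+te_j$ shows. If $q\le2$, then $v\le r^2-1$, and (8) holds for all $\kappa<2$. If $q>2$, then
$$2(1-r^{2-q})<(q-2)(r^2-1)\qquad(r>1),\tag{10}$$
and the ratio of the two sides tends to $1$ as $r\downarrow1$. Thus (8) always holds if and only if $\kappa-1\le1/(q-1)$.

Now consider $L_q$, $q>2$. The quotient defining $\tau_q$ is positive and continuous, with limits $1$ at $t=1$ and $1/(q-1)$ at infinity. So $\tau_q>0$. By homogeneity and continuity, $D(t,s)\ge\tau_qD(s,t)$ for all $s,t$. Integrating with $t=u_j$ and $s=w$, and passing to the limit, we get
$$r^q-1\ge\tau_q\big[q(r^q-m)-(r^q-1)\big].$$
Together with (9) and (10), this gives
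$$v\le1-r^2+\tfrac2q(1+1/\tau_q)(r^2-r^{2-q})<(r^2-1)/\tau_q.$$
Hence $1+\tau_q\in\mathcal K(L_q)$.

Conversely, fix $t\ne1$. Take independent functions $u_j$ equal to $t$ on a set of measure $\varepsilon$ and to $(1-\varepsilon t)/(1-\varepsilon)$ elsewhere. Then $u_j\rightharpoonup1$, and
$$r^q-1=\varepsilon D(t,1)+O(\varepsilon^2),\qquad q(r^q-m)=\varepsilon\big(D(t,1)+D(1,t)\big)+O(\varepsilon^2).$$
By (9), $(r^2-1)/v\to D(t,1)/D(1,t)$ as $\varepsilon\to0$. Thus (8) fails for some sequence whenever $\kappa>1+\tau_q$. ∎

## Appendix B: Proof of Theorem 2

By Lemma 3, $\hat x=\Pi_{\mathcal F}0$ exists. Put $\mu=(\kappa-1)^+$. Then
$$\lambda_nk_n-a_n\le\mu a_n+(k_n-\kappa\alpha_n)^+.\tag{11}$$

*Step 1: boundedness.* If $C$ is bounded, (1) gives a bound $R$ for all $\|T_i^{(n)}y_n\|$, and $\|x_{n+1}\|\le\max\{\|x_n\|,R\}$.

If $\kappa<2$, choose $\delta>0$ with $\mu+2\delta<1$. Since $\phi(\hat x,x)\le(\|\hat x\|+\|x\|)^2$, there is $K$ such that
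$$(1-\alpha_n)\|x\|^2-\|\hat x\|^2\ge(\mu+2\delta)\phi(\hat x,x)-K$$
for all $x$ and all large $n$. Put $u_n=\phi(\hat x,x_n)$. By (5), (11) and negligibility, for large $n$,
$$u_{n+1}\le(1-\delta a_n)u_n+(K+1)a_n+e_n(1+u_n),$$
where $e_n\ge0$ is summable. Thus $M_n=\max\{u_n,(K+1)/\delta,1\}$ eventually satisfies $M_{n+1}\le(1+2e_n)M_n$, and $\{x_n\}$ is bounded.

In both cases (a) and (b), Lemma 1 and (1) now show that $y_n$ and $T_i^{(n)}y_n$ are bounded too.

*Step 2: a moving comparison point.* Let $z_n=\Pi_{\mathcal F}\big(\frac\mu{1+\mu}x_n\big)$. This sequence is bounded, and $z_n$ minimizes $\|z\|^2+\mu\phi(z,x_n)$ over $\mathcal F$. Hence it attains the maximum in
$$\Gamma_n=\max_{z\in\mathcal F}\big[\|x_n\|^2-\|z\|^2-\mu\phi(z,x_n)\big],\tag{12}$$
and $\{\Gamma_n\}$ is bounded. For $\mu>0$, define the Moreau-type envelope
$$W_n=\min_{z\in\mathcal F}\Big[\phi(z,x_n)+\frac{\|z\|^2-\|\hat x\|^2}\mu\Big],$$
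whose minimum is also attained at $z_n$. For $\mu=0$ we have $z_n=\hat x$, and we put $W_n=\phi(\hat x,x_n)$. In both cases,
$$0\le W_n\le\phi(\hat x,x_n),\qquad W_{n+1}-W_n\le\phi(z_n,x_{n+1})-\phi(z_n,x_n).$$
Using (5) with $p=z_n$, and then (11), we obtain
$$W_{n+1}\le W_n-a_n\Gamma_n-\rho_n+o(a_n)+e_n'$$
with $e_n'\ge0$ summable. To apply Lemma 4, take a subsequence with $\rho_{n_j}+\rho_{n_j+1}\to0$ and $\limsup\Gamma_{n_j}\le0$. We may assume that $x_{n_j}\rightharpoonup w$.

*Step 3: $w\in\mathcal F$.* Fix $i$. By (ii) and Lemma 2, the differences
$$x_{n+1}-x_n,\qquad x_{n+1}-T_i^{(n)}y_n,\qquad y_n-x_n$$
tend to zero along $n=n_j$ and along $n=n_j+1$. Hence $T_i^{(n)}y_n-y_n\to0$ along both sequences, and $y_{n_j+1}-y_{n_j}\to0$. Either (R1) or (R2) now gives $T_i^{(n_j+1)}y_{n_j}-y_{n_j}\to0$. By Lemma 3 there are $v_j\in C$ with $v_j-x_{n_j}\to0$ and $T_iv_j-v_j\to0$. Demiclosedness yields $T_iw=w$.

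*Step 4: $w=\hat x$.* In case (a), take $z=w$ in (12). Since $1+\mu=\max\{1,\kappa\}\in\mathcal K(E)$, property (3) gives $x_{n_j}\to w$. In case (b), the same conclusion follows from Step 3 and demicompactness.

As $J$ is norm-to-weak* continuous, (12) now gives
$$\|w\|^2-\|z\|^2\le\mu\phi(z,w)\qquad(z\in\mathcal F).$$
Take $z=w+t(\hat x-w)$ and let $t\downarrow0$. The left side is at least $t(\|w\|^2-\|\hat x\|^2)$, by convexity. The right side is $o(t)$, by smoothness. Thus $\|w\|\le\|\hat x\|$, and so $w=\hat x$. In particular $W_{n_j}\le\phi(\hat x,x_{n_j})\to0$.

*Step 5: convergence.* Lemma 4 gives $W_n\to0$. Hence $\phi(z_n,x_n)\to0$ and $\|z_n\|\to\|\hat x\|$. By Lemma 1, $\phi(z_n,\hat x)\le\|z_n\|^2-\|\hat x\|^2\to0$. Lemma 2 shows that $x_n\to\hat x$. ∎

## Appendix C: Proof of Theorem 3

Here $E$ is as in Theorem 3, so $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We first show that a sequence which is compatible with (1) at each step is close to a true orbit of (2).

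**Lemma 6.** *Assume (i) and (ii). Let $p\in E$, and let $k_n>0$ be nonincreasing with limit zero. Let $\{\bar x_n\}$ be bounded, with $\bar x_{n+1}-\bar x_n\to0$ and no norm convergent subsequence. Put*
$$\bar y_n=(1-\alpha_n)\bar x_n,\qquad J\bar z_n=J\bar x_n+(J\bar x_{n+1}-J\bar x_n)/\lambda_n,$$
*and suppose that*
$$\phi(p,\bar z_n)<(1+k_n)\phi(p,\bar y_n)\qquad(n\ge1).\tag{13}$$
*Then there is a continuous $T:E\to E$ with $F(T)=\{p\}$, satisfying (R2) and (1) with $c_n=0$, such that some sequence (2) with all $T_i=T$ satisfies $x_n-\bar x_n\to0$. If $\bar x_n\rightharpoonup p$, then $T$ is regular.*

*Proof. Separating the points.* Each inequality (13) is an open condition on two consecutive terms. We may therefore replace $\bar x_n$ by nearby points $x_n$, with $x_n-\bar x_n\to0$, and keep (13) for the associated $y_n,z_n$. Choose them successively so that $p,y_1,z_1,y_2,z_2,\dots$ are distinct. Only finitely many choices are excluded at each step, since $Jz_n$ and $Jy_{n+1}$ are affine in $Jx_{n+1}$ with distinct nonzero scalar coefficients. We have $y_n-x_n\to0$, $z_n-x_n\to0$ and $\inf\|z_n-p\|>0$.

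*The orbits of $T$.* The inequality
$$\phi\big(p,\,z_n-(z_n-p)/L\big)\le\phi(p,y_n)$$
always holds for $L=1$. For each fixed $L\ge1$ it holds for large $n$, by (4), Lemma 2 and $\phi(p,z_n)-\phi(p,y_n)\to0$. So it holds with integers $L=L_n\to\infty$. Put $l_n=n+L_n$, and define $\gamma_n$ on $\{0\}\cup[1,\infty)$ by $\gamma_n(0)=y_n$ and
$$\gamma_n(t)=\begin{cases}z_n+(n-t)b_n,&1\le t\le n,\\ p+\frac{l_n-t}{L_n}\big(z_n-p+(t-n)b_n'\big),&n\le t\le l_n,\\ p,&t\ge l_n.\end{cases}$$
The vectors $b_n,b_n'$ will be chosen below. Let $P_n=\{0\}\cup[1,l_n-1]$. When $b_n=b_n'=0$,
$$\phi(p,\gamma_n(t'))<(1+k_m)\phi(p,\gamma_n(t))\qquad(t\in P_n,\ m\ge1,\ t'\ge t+m).\tag{14}$$
For $t\ge1$, this follows from (4). For $t=0$ and $m\le n$, it follows from (4), (13) and $k_m\ge k_n$. For $t=0$ and $m>n$, it follows from (4) and the choice of $L_n$.

By compactness, (14) persists for small $b_n,b_n'$. Choose them so that they also change $\gamma_n$ by at most $1/n$, and so that all of them are linearly independent modulo the span of $p$ and all $y_j,z_j$. This is possible because $E$ has uncountable Hamel dimension. Then $\gamma_n$ is injective on $\{0\}\cup[1,l_n]$, the compact ranges $A_n$ of the $\gamma_n$ meet pairwise only at $p$, and
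$$\sup_{t\ge1}\|\gamma_n(t+1)-\gamma_n(t)\|\to0.\tag{15}$$

*Extension to $E$.* If $n_j\to\infty$ and $\operatorname{dist}(u_j,A_{n_j})\to0$, then
$$u_j=p+s_j(x_{n_j}-p)+o(1),\qquad s_j\in[0,1].\tag{16}$$
The only possible norm limit of such a sequence is $p$. Hence $\bigcup_{j\ne n}A_j$ is closed and has positive distance from $Q_n=\gamma_n(P_n)$. Take an open set $U_n\supset Q_n$ whose points lie within one third of that distance from $Q_n$, and also within $1/n$. The $U_n$ are pairwise disjoint and locally finite on $E\setminus\{p\}$, and $U_n\cap A_j=\emptyset$ for $j\ne n$.

By Tietze's theorem, there is a continuous $g_n:E\to[1,l_n]$ with $g_n(\gamma_n(t))=\min\{t+1,l_n\}$. By (14), we can shrink $U_n$ so that
$$\phi(p,\gamma_n(t'))\le(1+k_m)\phi(p,x)\qquad(x\in U_n,\ m\ge1,\ t'\ge g_n(x)+m-1).\tag{17}$$
Indeed, only $m,t'\le l_n$ matter. Take a continuous $\chi_n:E\to[0,1]$ equal to $1$ on $Q_n$ and to $0$ off $U_n$, and put $f_n=\chi_ng_n+(1-\chi_n)l_n\ge g_n$. Define $Tx=\gamma_n(f_n(x))$ on $U_n$, and $Tx=p$ outside $\bigcup U_n$.

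Then $T\gamma_n(t)=\gamma_n(t+1)$, so $T^mx=\gamma_n(f_n(x)+m-1)$ on $U_n$. Every orbit of $T$ reaches $p$, whence $F(T)=\{p\}$. Inequality (17) gives (1), and (15) gives (R2). Continuity follows from local finiteness away from $p$, and from (1) and Lemma 2 at $p$. Since $T^ny_n=z_n$, the sequence $\{x_n\}$ satisfies (2).

Finally, let $\bar x_n\rightharpoonup p$, $v_j\rightharpoonup w$ and $v_j-Tv_j\to0$. Each $Tv_j$ lies in some $A_{n_j}$. If $n_j\to\infty$, then (16) gives $w=p$. Otherwise a subsequence of $\{v_j\}$ converges in norm, and $Tw=w$ by continuity. ∎

To prove Theorem 3, we construct a sequence satisfying (13).

*Step 1: a curve on a level set.* Since (8) fails, there is a sequence $u_j\rightharpoonup p$ with
$$\inf\|u_j-p\|>0,\qquad\phi(p,u_j)\to v>0,\qquad\lim\|u_j\|^2-\|p\|^2\le(\kappa-1)v.$$
Pass to a subsequence such that a norming functional of $u_j-p$ has modulus less than $1/j$ at $u_{j+1}-p$. After finitely many terms are discarded, the segments $[u_j,u_{j+1}]$ stay a positive distance from $p$.

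By (4), $\phi(p,\cdot)$ increases strictly from $0$ to $\infty$ along each ray from $p$. Move the polygon through the $u_j$ along these rays onto the level $v$. The scaling factors are bounded, so we obtain a bounded continuous curve $c:[1,\infty)\to E$ with
$$\phi(p,c(s))=v,\qquad c(s)\rightharpoonup p\quad(s\to\infty),\qquad c(j)-u_j\to0.$$
The last assertion follows from (4) and Lemma 2.

*Step 2: passage to the dual space.* For $\xi\in E^*$, put
$$V(\xi)=\phi(p,J^{-1}\xi),\qquad G(\xi)=V(\xi)+\|\xi\|^2-\|p\|^2.$$
The function $V$ is convex and vanishes only at $Jp$. Its derivative $V'(\xi)=2(J^{-1}\xi-p)$ is uniformly continuous on bounded sets. Also $\lim G(Ju_j)\le\kappa v$.

Choose a polygonal path $\zeta$ avoiding $Jp$, with $\zeta(s)-Jc(s)\to0$. For $0\le h\le1$, let $\Xi(s,h)$ be the point of the ray from $Jp$ through $\zeta(s)$ at which $V=v+h$. The radial derivative of $V$ is positive, so $\Xi$ is locally Lipschitz by the implicit function theorem. By convexity, the scaling factor lies between $1$ and $(v+h)/V(\zeta(s))$. Hence
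$$\Xi(s,h)-Jc(s)\to0\qquad(s\to\infty,\ h\to0).\tag{18}$$
The range of $\Xi$ is bounded. Let $K\ge1$ be an upper bound for $G$ on it.

*Step 3: a motion along the curve.* Define $(s(t),h(t))$, $t\ge0$, in consecutive stages. Stage $j$ has three phases:

1. Rest at $(j,0)$ for a time of at least $1$, to be specified.
2. Move linearly to $(j,1/j)$ in time $1$.
3. Move linearly to $(j+1,0)$ in time $1/(jK)$.

Put $\xi(t)=\Xi(s(t),h(t))$. In the first two phases, $h'\le1/j$ and $G(\xi(t))=G(Ju_j)+o(1)$. In the third, $h'=-K$. Thus, except at the break points,
$$\frac d{dt}V(\xi(t))+G(\xi(t))\le\kappa v+o(1)\qquad(t\to\infty).\tag{19}$$

*Step 4: discretization.* Put $t_1=0$, $t_{n+1}=t_n+\lambda_n\alpha_n$, $\xi_n=\xi(t_n)$ and $\Delta_n=(\xi_{n+1}-\xi_n)/\lambda_n$. Let $\Lambda_j$ be a Lipschitz constant of $\xi$ during stage $j$. It does not depend on the resting times. Let $\omega$ be a modulus of continuity of $V'$ on a ball containing the $1$-neighborhood of the range of $\Xi$. Make the $j$th rest so long that
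$$\Lambda_j\alpha_n+\Lambda_j\,\omega(\Lambda_j\alpha_n)\le1/j$$
whenever $[t_n,t_{n+1}]$ meets the moving part of stage $j$. For these $n$ we have $\|\Delta_n\|\le\Lambda_j\alpha_n$. If the interval meets no moving part, then $\Delta_n=0$. Linearizing $V$ at $\xi_n$ and integrating (19), we get
$$V(\xi_n+\Delta_n)-V(\xi_n)=\frac{V(\xi_{n+1})-V(\xi_n)}{\lambda_n}+o(\alpha_n)\le\alpha_n\big(\kappa v-G(\xi_n)\big)+o(\alpha_n).$$
By (6), $V((1-\alpha_n)\xi_n)=V(\xi_n)-\alpha_nG(\xi_n)+O(\alpha_n^2)$, which tends to $v$. So $\bar x_n=J^{-1}\xi_n$ satisfies, for large $n$,
$$\phi(p,\bar z_n)\le\big(1+\kappa\alpha_n+o(\alpha_n)\big)\phi(p,\bar y_n).$$
Change finitely many terms, if necessary, so that $\bar y_n\ne p$ for all $n$. Then (13) holds with $k_n=(\kappa+\eta_n)\alpha_n$ for a suitable positive sequence $\eta_n\downarrow0$, and $\{k_n\}$ is nonincreasing.

We have $\bar x_{n+1}-\bar x_n\to0$, and $\bar x_n\rightharpoonup p$ by (18). Since $\phi(p,\bar x_n)\to v>0$, no subsequence converges in norm. Lemma 6 completes the proof. ∎

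**Remark 1.** Demiclosedness in Theorem 2 cannot be replaced by continuity, even if $\sum k_n<\infty$. In $\ell_2$ with basis $e_0,e_1,\dots$, let $p=e_0$. Let $u(s)$, $s\ge0$, run at unit speed through $e_1,e_2,\dots$ along quarter circles, and put
$$\bar x_n=\tfrac12p+\tfrac14u\big(\sqrt{\alpha_1+\dots+\alpha_{n-1}}\big).$$
Then $\bar z_n-\bar x_n=o(\alpha_n)$ and $\langle\bar x_n,\bar x_n-p\rangle=-3/16$. Hence $\|\bar z_n-p\|<\|\bar y_n-p\|$ for large $n$. Lemma 6 applies with $k_n=K2^{-n}$ for a large $K$, and the resulting sequence (2) has no norm convergent subsequence.

## Appendix D: Proof of Theorem 4

By Lemma 3, $\mathcal F$ is closed and convex. Let $p_n$ be the nearest point of $\mathcal F$ to $x_n$, and put
$$d_n=\|x_n-p_n\|,\qquad D_n=\|x_n-\hat x\|^2,\qquad h_n=d_n+\alpha_n+\alpha_{n+1}.$$
The letter $K$ denotes positive constants independent of $n$ and of the number $\varepsilon$ used below. In a Hilbert space, (5) gives
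$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le k_n\|x_n-p\|^2-2a_n\langle x_n,x_n-p\rangle+K\alpha_n^2-\rho_n\qquad(p\in\mathcal F).\tag{20}$$

*Step 1: $d_n\to0$.* By the definition of $\rho_n$, each of $\|x_{n+1}-x_n\|$, $\|y_n-x_n\|$ and $\|T_i^{(n)}y_n-y_n\|$ is at most $K(\sqrt{\rho_n}+\alpha_n)$. If $L$ is the common Lipschitz constant, then
$$\|T_iy_n-y_n\|\le L\|y_n-T_i^{(n)}y_n\|+(L+1)\|y_{n+1}-y_n\|+\|T_i^{(n+1)}y_{n+1}-y_{n+1}\|.$$
Apply (7) at $y_n$. Since all the quantities are bounded and $\nu\ge1$, we obtain
$$h_n^{2\nu}\le K(\rho_n+\rho_{n+1}+\alpha_n^2+\alpha_{n+1}^2).\tag{21}$$
Taking $p=p_n$ in (20) gives
$$d_{n+1}^2+\rho_n\le(1+k_n)d_n^2+K\alpha_n(d_n+\alpha_n).\tag{22}$$
Thus $d_{n+2}^2\le d_n^2-d_n^{2\nu}/K+o(1)$. Choose a subsequence along which $d_{n+2}\to\bar d=\limsup d_n$ and $d_n\to d'\le\bar d$. Then $\bar d^{\,2}\le d'^2-d'^{2\nu}/K$, which forces $\bar d=0$.

*Step 2: the error caused by $k_n$.* Put $s_n=d_n+d_{n+1}+\alpha_n$ and $g_n=\rho_n/s_n+\alpha_n$. By (22), $s_n+s_{n+1}\le Kh_n$ and $g_n\le Ks_n\to0$. Dividing (21) by $h_n$ gives $h_n^{2\nu-1}\le K(g_n+g_{n+1})$. Since $\theta+1/(2\nu-1)=1$, Young's inequality gives $\alpha_n^\theta h_n\le\alpha_n+h_n^{2\nu-1}$. Therefore
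$$k_ns_n=o(g_n+g_{n+1}).\tag{23}$$

*Step 3: a moving comparison point.* Fix $\varepsilon\in(0,1)$. For large $n$ we have $t=s_n/\varepsilon\le1$, and we use (20) with $p=p_n+t(\hat x-p_n)$. Its left side is affine in $p$, and so is at least
$$(1-t)(d_{n+1}^2-d_n^2)+t(D_{n+1}-D_n).$$
On the right side, $\|x_n-p\|\le Kt$. Also $\langle x_n,x_n-p\rangle\ge tD_n-Kd_n$, because $\langle\hat x,p_n-\hat x\rangle\ge0$. Finally,
$$\frac{d_{n+1}^2-d_n^2}t=\varepsilon(d_{n+1}-d_n)\Big(1-\frac{\alpha_n}{s_n}\Big)\ge\varepsilon(d_{n+1}-d_n)-\varepsilon\alpha_n.$$
Divide (20) by $t$ and put $Z_n=D_n-d_n^2+\varepsilon d_n$. This yields
$$Z_{n+1}-Z_n\le-2a_nD_n+K\varepsilon\alpha_n+Kk_ns_n/\varepsilon-\varepsilon g_n.$$
By (23), the third term on the right is eventually at most $\frac\varepsilon2(g_n+g_{n+1})$. Put $\tilde Z_n=Z_n-\frac\varepsilon2g_n$. Since $\tilde Z_n-D_n\to0$, we obtain, for large $n$,
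$$\tilde Z_{n+1}\le(1-2a_n)\tilde Z_n+K\varepsilon a_n.$$
As $\sum a_n=\infty$, it follows that $\limsup D_n=\limsup\tilde Z_n\le K\varepsilon$. Letting $\varepsilon\to0$ proves the theorem. ∎
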